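# Second-Order Efficient Distributed Algorithms for U-statistics-based Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

When a pairwise loss is minimized over N observations held by K machines, most pairs straddle two machines. Existing divide-and-conquer estimators discard these pairs. They match the global U-estimator only to first order, and their variance is K times too large when the gradient of the loss is degenerate. This paper develops an estimator that recovers the discarded pairs from a few broadcast messages. Suppose that the data have a bounded density with respect to a known measure, and that the eigenvalues of the gradient kernel satisfy $\sum_j|\lambda_j|^{2/3}<\infty$. In fixed dimension, our estimator is then within $o_{\mathbb P}(1/N)$ of the global one, for any K and with or without degeneracy, while each machine transmits $O(\log N)$ vectors. For other spectra, and for diverging dimension, we give a finite-sample trade-off between accuracy and message length. A lower bound for arbitrary interactive protocols shows that the exponent 2/3 is sharp. It also determines, up to logarithms, the communication needed for efficiency over a range of slower eigenvalue decays.

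## 1. Introduction

Ranking, rank regression and the estimation of quadratic functionals all lead to empirical risks that are U-statistics. If the sample is spread over K machines with n observations each, only about a fraction 1/K of the pairs can be evaluated locally. It is natural to ask how much communication is needed to make up for the rest.

Chen, Wan, Zhang and Zhou (2023) proposed two estimators, SU-ERM and OS-ERM, that use within-machine pairs. Their Theorems 4, 8 and 9 show that these estimators are as efficient as the global U-estimator $\widehat\theta_N$ if $pK=o(n)$, where p is the dimension, and if the gradient is non-degenerate. Iteration relaxes the condition on K but does not restore the missing pairs. Their bound on the distance to $\widehat\theta_N$ therefore contains a term of order $\{p/(nN)\}^{1/2}$. Under degeneracy this term dominates, and the variance is K times that of $\widehat\theta_N$ (their Remark 10).

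We remove this loss. The gradient kernel is expanded in eigenfunctions, and each eigenfunction is assigned to a group of machines that publish its local mean. Every machine multiplies the published means by its own and returns one sum per coordinate. For fixed p and eigenvalues of order $j^{-\alpha}$, the consequences are as follows.

1. If $\alpha>3/2$, a correction whose length diverges arbitrarily slowly gives an estimator equal to $\widehat\theta_N+o_{\mathbb P}(1/N)$, whatever K is.

2. If $1/2<\alpha<3/2$, the same holds once the length is large compared with
$$m^*=\min\{K^{(3-2\alpha)/(4\alpha-2)},\;n^{3/2-\alpha}\}.\tag{1}$$

3. For an explicit loss, no protocol can be uniformly efficient with fewer than $m^*$ bits per machine, up to logarithmic factors, provided that $\alpha\ge1$ or $K\ge n$. The number of rounds is unrestricted.

Section 2 reviews related work and Section 3 formulates the problem. Section 4 constructs the estimator, Section 5 states its properties and the lower bound, and Section 6 treats its computation. Section 7 concludes, and the Appendix contains the proofs.

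## 2. A Review of Related Studies

Lin and Xi (2010) and Chen and Peng (2021) studied averages of local U-statistics. Chen et al. (2023) combined such averages with the linearly shifted surrogate risk of Jordan et al. (2019), a device that we also use. Zhang, Zhu and Yang (2026) developed this approach for sparse rank regression, allowing many machines, and obtained first-order guarantees. Vogel et al. (2019) reach cross-machine pairs by repartitioning the data, and Colin et al. (2026) do so by circulating observations through a network. Ghazi et al. (2024) use kernel factorizations to compute pairwise statistics privately.

The work closest to our construction is Gopalan et al. (2025). They give debiasing and spectral protocols, with lower bounds, for two parties estimating the expectation of a bivariate function. Our contrast (3) below is their debiasing identity written for U-statistics. Our contrast (2) applies the same idea with machines as the sampling units, separately for each eigenfunction. Butucea et al. (2023) use a related two-step scheme for quadratic functionals under local privacy.

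Our lower bound uses the product structure of transcripts, as do Braverman et al. (2016) and Barnes et al. (2020). Hadar et al. (2019) and Girish et al. (2023) control second-order information in two-party protocols. For K parties we combine a Bayesian form of the inequality of Bhattacharyya (1946) with a disclosure of Gaussian noise at a random time. The latter idea comes from stochastic localization (Eldan, 2020).

## 3. Preliminaries and Problem Formulation

### 3.1 The Pairwise Risk and the Communication Model

The observations $Z_1,\dots,Z_N$ are i.i.d. from P, and each of $K\ge2$ machines holds $n=N/K$ of them. The loss $\ell(\theta;z,z')$ is symmetric in $(z,z')$, and convex and twice continuously differentiable in $\theta\in\Theta\subset\mathbb R^p$. For a kernel u, write
$$\mathbb Uu=\frac1{N(N-1)}\sum_{i\ne i'}u(Z_i,Z_{i'}).$$
Let $\theta^*$ minimize $\mathbb E\ell(\theta;Z,Z')$, and let $\widehat\theta_N$ minimize $\mathbb U\ell(\theta)$ over Θ. Put
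$$f_*=\nabla\ell(\theta^*),\qquad H=\mathbb E\nabla^2\ell(\theta^*;Z,Z'),\qquad g(z)=\mathbb Ef_*(z,Z'),$$
and $h(z,z')=f_*(z,z')-g(z)-g(z')$. With $A=\mathbb E\|H^{-1}g\|^2$ and $B=\mathbb E\|H^{-1}h\|^2$, the benchmark for the mean squared error (MSE) is
$$v_N=\mathbb E\|H^{-1}\mathbb Uf_*\|^2=\frac{4A}N+\frac{2B}{N(N-1)}.$$
The degenerate case is A = 0. Norms are Euclidean or spectral unless marked otherwise.

We use the standard blackboard model. A message *posted* by a machine is seen by all machines, for instance because the master relays it. A machine is charged for what it posts. A *vector* means one observation or p real numbers.

### 3.2 Examples

Eigenvalues of a symmetric kernel refer to its integral operator on $L^2(P_0)$, where $P_0$ is a known probability measure with $dP/dP_0$ bounded. They are listed in order of decreasing modulus.

**Example 1 (Ranking).** Let $\ell=\log[1+\exp\{-\operatorname{sign}(y-y')\theta^\top(x-x')\}]$ with p fixed. Suppose there are finitely many labels and the covariates have a bounded density on a cube. Take $P_0$ uniform. Piecewise Taylor approximation shows that the eigenvalues of each coordinate of $\nabla\ell$ decay faster than any power.

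**Example 2 (A quadratic functional).** Let X be uniform on [0,1], and let $Y=r(X)+\xi$ with independent standard normal noise ξ. Denote by $\mathcal P$ the family of such laws with $\|r\|_\infty\le1$. For $\alpha>1/2$ and $\varphi_j(x)=\sqrt2\cos(\pi jx)$, set
$$\mathcal K(x,x')=\sum_{j\ge1}\pm j^{-\alpha}\varphi_j(x)\varphi_j(x'),\qquad \ell=\tfrac12\{\theta-yy'\mathcal K(x,x')\}^2,\qquad\Theta=[-2,2].$$
The signs are fixed so that $\mathcal K\in L^{16}$, which is possible by Khintchine's inequality. Then $\theta^*=\langle r,\mathcal Kr\rangle$, and the problem is degenerate at r = 0.

Under $P_0$, let X be uniform and let $Y\sim\mathcal N(0,2)$ be independent of X. Then $dP/dP_0\le\sqrt{2e}$. The eigenvalues of $f_*$ are $\theta^*$ and $\mp2j^{-\alpha}$. Uniformly over $\mathcal P$, the variance $2A+B$ of $YY'\mathcal K(X,X')$ is bounded above and away from zero.

## 4. Distributed Estimation with Cross-machine Pairs

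Fix an integer budget $m\ge1$ and put
$$d=\min\{\lceil m\sqrt K\rceil,\,n\}.$$
If $n<4m$, the machines post all their data and return $\widehat\theta_N$. Assume from now on that $n\ge4m$.

### 4.1 Approximating a Complete U-statistic

Let $\mathcal D'$ consist of $\nu\ge3n/4$ observations from each machine. Write $\mathbb U'$ for the average over all pairs in $\mathcal D'$. Write $\mathbb M_{kl}$ for the average over ordered pairs of distinct observations of $\mathcal D'$ from machines k and l, and set $\mathbb B'=K^{-1}\sum_k\mathbb M_{kk}$.

A *contrast* is a statistic $\mathbb Du=\sum_{i\ne i'}e(i,i')u(Z_i,Z_{i'})$ whose weights are symmetric and have zero row sums. Its size is $|\mathbb D|^2=\sum e(i,i')^2$. We subtract from $\mathbb U'$ small contrasts that cancel the pairs nobody can evaluate.

For a set I of $q\ge1$ machines, let $c_k=1\{k\in I\}/q-1/K$ and
$$\mathbb D_I=\frac{K\nu}{K\nu-1}\sum_{k,l}c_kc_l\,\mathbb M_{kl}.\tag{2}$$
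Each $\mathbb M_{kl}$ has row sums $1/\nu$ on machine k, while $\sum_kc_k=0$ and $\sum_kc_k^2=1/q-1/K$. Hence $\mathbb D_I$ is a contrast with $|\mathbb D_I|^2\le C/(qn)^2$, and it vanishes if q = K. The statistic $\mathbb U'-\mathbb D_I$ gives zero weight to pairs from two different machines outside I.

Next, let $\mathcal D^1$ contain the first m observations of $\mathcal D'$ on each machine, and let $\mathcal D^2=\mathcal D'\setminus\mathcal D^1$. Let $\mathbb U_1$, $\mathbb U_2$ and $\mathbb U_{12}$ average over pairs within $\mathcal D^1$, within $\mathcal D^2$ and between the two sets. Let $\kappa_2$ be the fraction of pairs of $\mathcal D'$ that lie in $\mathcal D^2$. If $m\sqrt K\le n$, put $\mathbb D_\infty=\mathbb U'-\mathbb B'$. Otherwise put
$$\mathbb D_\infty=\kappa_2(\mathbb U_2-2\mathbb U_{12}+\mathbb U_1).\tag{3}$$
These are contrasts of sizes at most $C/(Kn^2)$ and $C/(Km)^2$ respectively. In both cases $|\mathbb D_\infty|^2\le Cd^2/(mN)^2$. Moreover, $\mathbb U'-\mathbb D_\infty$ involves only local pairs and pairs that meet $\mathcal D^1$.

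Now let $u=\sum_j\lambda_j\psi_j\otimes\psi_j$ be the spectral expansion of a known real symmetric kernel in $L^2(P_0^2)$, with zero terms omitted. For $j\le d$, define
$$q_j=\min\Big\{K,\Big\lceil Km\,|\lambda_j|^{2/3}\Big/\sum_{i\le d}|\lambda_i|^{2/3}\Big\rceil\Big\}.$$
Choose groups $I_j$ of size $q_j$ by running cyclically through the machines. Since $\sum_jq_j\le Km+d\le2Km$, no machine belongs to more than 2m groups. With $u_{>d}=u-\sum_{j\le d}\lambda_j\psi_j\otimes\psi_j$, define
$$\widehat U(u)=\sum_{j\le d}\lambda_j(\mathbb U'-\mathbb D_{I_j})(\psi_j\otimes\psi_j)+(\mathbb U'-\mathbb D_\infty)u_{>d}.\tag{4}$$

Two rounds suffice to compute (4). First, $\mathcal D^1$ is posted, and each machine in $I_j$ posts its local mean of $\psi_j$. Every cross-machine term of (4) now combines a posted quantity with data held by one machine, and we assign the term to that machine. Second, each machine posts the sum of its local and assigned terms.

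### 4.2 The CM-ERM Estimator

Each machine posts its first m observations. Call this set $\mathcal D^0$, and let $\mathcal D'$ be the remaining data. Let $\bar\theta$ minimize the complete pairwise risk of $\mathcal D^0$ over Θ, and put $f=\nabla\ell(\bar\theta)$. Compute $\widehat U(f)$ coordinate by coordinate. Each machine has now posted at most $4m+1$ vectors.

Let κ be the fraction of all pairs that lie in $\mathcal D'$, and let $\mathbb A=\mathbb U-\kappa(\mathbb U'-\mathbb B')$. This average has nonnegative weights, supported on local pairs and on pairs that meet $\mathcal D^0$. The cross-machine estimator, or CM-ERM estimator, is
$$\check\theta_N=\arg\min_{\theta\in\Theta}\mathcal S(\theta),\qquad \mathcal S(\theta)=\mathbb A\ell(\theta)+\kappa\,\theta^\top\{\widehat U(f)-\mathbb B'f\}.\tag{5}$$
The function $\mathcal S$ is a sum of K locally computable convex functions. We also allow m = 0, by which we mean $\mathcal D^0=\emptyset$ and no linear term in (5).

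## 5. Theoretical Results

We use the following conditions.

**Condition 1.** Θ is compact and convex, has diameter at most D, and contains the ball U of radius ρ about $\theta^*$.

**Condition 2.** $\lambda_-I\preceq H\preceq\lambda_+I$, where $\lambda_->0$.

**Condition 3.** For $\theta,\theta'\in U$, $\|\nabla^2\ell(\theta;z,z')-\nabla^2\ell(\theta';z,z')\|\le M(z,z')\|\theta-\theta'\|$, where $\mathbb EM^8\le M_0^8$.

**Condition 4.** $\mathbb E\|f_*\|^{16}\le p^8G^{16}$ and $\mathbb E\|\nabla^2\ell(\theta^*)\|^{16}\le p^\tau G^{16}$.

**Condition 5.** A probability measure $P_0$ with $dP/dP_0\le c_0$ is known. Moreover, $f_*\in L^2(P_0^2)$ and $\|\nabla\ell(\theta)-f_*\|_{L^2(P_0^2)}\le L\|\theta-\theta^*\|$ on Θ.

Conditions 1–4 are taken from Chen et al. (2023). Condition 5 is additional and is used only for the correction. No relation between n and K is imposed. The constants C and c depend only on $D,\rho,\lambda_\pm,M_0,G,c_0$ and, in Example 2, on $\mathcal K$.

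For a kernel u with eigenvalues $\lambda_j$, define
$$\Gamma(u,d)=\Big(\sum_{j\le d}|\lambda_j|^{2/3}\Big)^3+d^2\sum_{j>d}\lambda_j^2 .$$
Let $\Gamma(d)$ be the sum of this quantity over the p coordinates of $f_*$.

**Proposition 1.** *If $dP/dP_0\le c_0$, then $\mathbb E\{\widehat U(u)-\mathbb U'u\}^2\le C\,\Gamma(u,d)/(mN)^2$.*

To state the main result, put $\bar p=p+p^{\tau/8}\log(2p)$, $A_4=(\mathbb E\|g\|^4)^{1/2}$ and
$$r_N=\frac{\bar p}N\Big(\frac{A_4}N+\frac p{N^2}\Big)+\Big(\frac{\bar p}N\Big)^8 .$$
This quantity does not involve K. It also bounds the mean squared linearization error of $\widehat\theta_N$ itself, up to a constant (Lemma 8).

**Theorem 2.** *Let Conditions 1–5 hold. For all $n\ge1$, $K\ge2$ and $m\ge1$,*
$$\mathbb E\|\check\theta_N-\widehat\theta_N\|^2\le C\gamma_N^2,\qquad \Big|\big(\mathbb E\|\check\theta_N-\theta^*\|^2\big)^{1/2}-v_N^{1/2}\Big|\le C\gamma_N,$$
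*where*
$$\gamma_N^2=\frac{\Gamma(d)}{m^2N^2}+\frac{L^2\bar p}{mN^2}+r_N .$$
*For m = 0 and $n\ge2$, the same bounds hold without Condition 5, with $\gamma_N^2=p/(nN)+r_N$.*

The case m = 0 already gives the MSE $4A/N+o(p/N)$ whenever $n\to\infty$ and $\bar p^8=o(pN^7)$, however large K is. The correction yields a stronger conclusion.

**Corollary 3.** *Let p and L be fixed, and let $N\to\infty$ with $m\to\infty$ and $\Gamma(d)=o(m^2)$.*

*(i) For every fixed P satisfying Conditions 1–5, $\check\theta_N-\widehat\theta_N=o_{\mathbb P}(1/N)$.*

*(ii) $\mathbb E\|\check\theta_N-\theta^*\|^2/v_N\to1$, uniformly over any family on which these assumptions hold uniformly and $A+B$ is bounded away from zero.*

By (i), $\check\theta_N$ has the limit law of $\widehat\theta_N$. This is the normal limit at rate $N^{-1/2}$ if A > 0, and the second-order Gaussian chaos limit at rate $N^{-1}$ if A = 0. The factor K in Remark 10 of Chen et al. (2023) disappears.

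If $S=\sum_j|\lambda_j|^{2/3}<\infty$, then $|\lambda_d|^{2/3}\le S/d$, so $\Gamma(u,d)\le2S^3$ for all d. Any $m\to\infty$ is then enough, as in Example 1. If $|\lambda_j|\asymp j^{-\alpha}$ with $1/2<\alpha<3/2$, then $\Gamma(d)\asymp d^{3-2\alpha}$, and it is enough that $m/m^*\to\infty$.

The use of different groups for different eigenfunctions matters. If all machines posted the same m coefficients, the corresponding bound would be $\sum_{j>m}\lambda_j^2/(nN)$. This is $o(N^{-2})$ only when $m\gg K^{1/(2\alpha-1)}$.

We turn to the lower bound. In a *b-bit protocol*, bits are posted one at a time, and the board determines the next speaker, the stopping time and the output. Shared and private randomness are allowed. The master (machine 1) may post its whole sample for free at the outset. Every other machine posts at most b bits.

**Theorem 4.** *In Example 2, let $1/2<\alpha<3/2$. Let b and d be positive integers with $b\ge\log K$ and*
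$$Cb\le d\le\min\Big\{b\sqrt K,\ \frac n{24\log N},\ \frac K{24\log^2K}\Big\}.$$
*For the output $\widetilde\theta$ of any b-bit protocol, there is a $P\in\mathcal P$ such that*
$$\mathbb E(\widetilde\theta-\theta^*)^2\ge c\Big(\frac db\cdot\frac AN+\frac{d^{3-2\alpha}}{b^2N^2}\Big).$$

The second term matches the term $\Gamma(d)/(mN)^2$ of Theorem 2, with b in place of m.

**Corollary 5.** *In Example 2, let $1/2<\alpha<3/2$ and $N\to\infty$, and let $m^*$ be given by (1).*

*(i) If $b/(m^*\log N)\to\infty$, some b-bit protocol has $\sup_{\mathcal P}\mathrm{MSE}/v_N\le1+o(1)$.*

*(ii) Suppose that $\alpha\ge1$ or $K\ge n$. If $\log K\le b\le m^*/\log^CN$, every b-bit protocol has $\sup_{\mathcal P}\mathrm{MSE}/v_N\to\infty$.*

Suppose that n and K both grow polynomially in N. Polylogarithmic communication then fails for each $\alpha\in[1,3/2)$. Hence the exponent 2/3 in the summability condition cannot be increased.

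## 6. Distributed Iterative Algorithm

The minimization in (5) need not be exact. In each iteration, every machine posts the value and gradient of its share of $\mathcal S$. Let $\delta=\min\{\rho,\lambda_-/(8M_0)\}$.

**Proposition 6.** *Theorem 2 and Corollary 3 remain valid if $\check\theta_N$ is replaced by either of the following:*

*(i) the result of $C\log N$ projected gradient steps of size $1/(2\lambda_+)$, started within $\delta/4$ of $\theta^*$;*

*(ii) the best point queried in $Cp\log N$ steps of the center-of-gravity method on Θ.*

Option (i) assumes an initial value in a fixed ball, as Chen et al. (2023) do. Option (ii) needs no initial value. For fixed p, each machine posts $O(m+\log N)$ vectors in total.

## 7. Conclusions

Distributed pairwise risk minimization can match the global estimator to second order, for any number of machines and under degeneracy. The cost is logarithmic when the gradient kernel has 2/3-summable eigenvalues, and it can be polynomial just beyond that class.

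The method needs a known dominating measure and publishes 2m raw observations per machine. It also relies on broadcasting, since each machine reads $O(Km)$ vectors for the correction. The lower bound concerns the losses of Example 2, and it does not determine the exact cost when both $\alpha<1$ and $n>K$.

## Appendix A.

### A.1 Proofs of Results Related to CM-ERM

**Lemma 7.** *Let $u_{ii'}=u_{i'i}$ be symmetric kernels in $L^2(P^2)$, possibly vector-valued, with $\sum_{i'\ne i}u_{ii'}=0$ for each i. Then*
$$\mathbb E\Big\|\sum_{i\ne i'}u_{ii'}(Z_i,Z_{i'})\Big\|^2\le2\sum_{i\ne i'}\|u_{ii'}\|_{L^2(P^2)}^2.$$
*In particular, $\mathbb E\|(\mathbb U'-\mathbb B')u\|^2\le C\|u\|_{L^2(P^2)}^2/(nN)$.*

**Proof.** Apply Hoeffding's decomposition to each kernel. The constant and linear parts cancel because the row sums vanish. The degenerate parts are orthogonal for distinct unordered pairs, and their norms are at most those of the kernels. ∎

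**Proof of Proposition 1.** Let $e_j$ be the weights of $\mathbb D_{I_j}$ for $j\le d$, and those of $\mathbb D_\infty$ for $j>d$. The error $\mathbb U'u-\widehat U(u)$ has the form in Lemma 7 with $u_{ii'}=\sum_j\lambda_je_j(i,i')\psi_j\otimes\psi_j$. By domination and orthonormality,
$$\|u_{ii'}\|_{L^2(P^2)}^2\le c_0^2\sum_j\lambda_j^2e_j(i,i')^2.$$
The second moment of the error is therefore at most
$$C\sum_{j\le d:\,q_j<K}\frac{\lambda_j^2}{q_j^2n^2}+\frac{Cd^2}{m^2N^2}\sum_{j>d}\lambda_j^2.$$
By the choice of $q_j$, the first sum is at most $(\sum_{j\le d}|\lambda_j|^{2/3})^3/(mN)^2$. ∎

Put $\varepsilon^2=\bar p/N$ and $\varsigma^2=A_4/N+p/N^2$. Then $r_N=\varepsilon^2\varsigma^2+\varepsilon^{16}\ge N^{-3}$ and $\varsigma\le C\varepsilon$. For $\mathbb V\in\{\mathbb U,\mathbb A\}$, let $a_{\mathbb V}=\|\mathbb Vf_*\|$ and $e_{\mathbb V}=\|\mathbb V\nabla^2\ell(\theta^*)-H\|$. Define the good events
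$$\mathcal E_{\mathbb V}=\{\mathbb VM\le2M_0,\ e_{\mathbb V}\le\lambda_-/4,\ a_{\mathbb V}\le\lambda_-\delta/16\}.$$
On $\mathcal E_{\mathbb V}$, the Hessian of $\mathbb V\ell$ has its spectrum in $[\lambda_-/2,2\lambda_+]$ at all points within δ of $\theta^*$. Write $x=\|\widehat\theta_N-\theta^*\|$.

**Lemma 8.** *Under Conditions 1–4,*
$$\mathbb E(a_{\mathbb V}^{16}+e_{\mathbb V}^{16})\le C\varepsilon^{16},\qquad\mathbb Ea_{\mathbb U}^4\le C\varsigma^4,\qquad\mathbb P(\mathcal E_{\mathbb V}^c)\le C(\varepsilon^{16}+N^{-4}).$$
*On $\mathcal E_{\mathbb U}$ we have $x\le4a_{\mathbb U}/\lambda_-\le\delta/4$. Moreover, $\mathbb Ex^2\le C\varepsilon^2$ and*
$$\mathbb E\|\widehat\theta_N-\theta^*+H^{-1}\mathbb Uf_*\|^2\le Cr_N.\tag{6}$$

**Proof.** Each of $\mathbb U,\mathbb U',\mathbb B'$ is an average of means over at least N/4 disjoint pairs. By Minkowski's inequality, it suffices to bound the moments of such i.i.d. means.

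The Marcinkiewicz–Zygmund inequality in Hilbert space bounds the $L^{16}$ norm of $a_{\mathbb V}$ by $C\sqrt{p/N}$, and the $L^8$ norm of $\mathbb VM-\mathbb EM$ by $C/\sqrt N$. Symmetrization and the noncommutative Khintchine inequality bound the $L^{16}$ norm of $e_{\mathbb V}$ by $Cp^{\tau/16}\sqrt{\log(2p)/N}$. Markov's inequality then bounds $\mathbb P(\mathcal E_{\mathbb V}^c)$.

For the fourth moment, write $\mathbb Uf_*=2N^{-1}\sum_ig(Z_i)+\mathbb Uh$. The first term has $L^4$ norm at most $C\sqrt{A_4/N}$. Burkholder's inequality, applied to each of the two indices in turn, bounds that of the second by $C\sqrt p/N$.

On $\mathcal E_{\mathbb U}$, at distance $t\le\delta$ from $\theta^*$, the empirical risk exceeds its value at $\theta^*$ by at least $\lambda_-t^2/4-a_{\mathbb U}t$. Convexity gives the bound on x. Since $x\le D$ always,
$$\mathbb Ex^2\le C\varepsilon^2+C\min\{1,\varepsilon^{16}+N^{-4}\}\le C\varepsilon^2.$$

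On $\mathcal E_{\mathbb U}$ we also have $\mathbb U\nabla\ell(\widehat\theta_N)=0$. Taylor's formula bounds the norm in (6) by $C(e_{\mathbb U}+x)x$, whose second moment on this event is at most $C\varepsilon^2\varsigma^2$. The complement contributes at most $C\mathbb P(\mathcal E_{\mathbb U}^c)+C\mathbb Ea_{\mathbb U}^{16}\le Cr_N$. ∎

**Proof of Theorem 2.** If $n<4m$, the result follows from (6). Otherwise let $\mathcal E=\mathcal E_{\mathbb U}\cap\mathcal E_{\mathbb A}$ and $\zeta=\|\nabla\mathcal S(\widehat\theta_N)\|$.

On $\mathcal E$, the convex function $\mathcal S$ is $\lambda_-/2$-strongly convex within $\delta/2$ of $\widehat\theta_N$. Hence, for $\theta\in\Theta$ and $t=\|\theta-\widehat\theta_N\|\le D$,
$$\mathcal S(\theta)-\mathcal S(\widehat\theta_N)\ge-\zeta t+\tfrac14\lambda_-t\min(t,\delta/2)\ge-\zeta t+ct^2.\tag{7}$$
Thus $\|\check\theta_N-\widehat\theta_N\|\le C\zeta$. Subtracting $\mathbb U\nabla\ell(\widehat\theta_N)=0$ from the gradient of $\mathcal S$ gives $\nabla\mathcal S(\widehat\theta_N)=\kappa T_1-T_2$, where
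$$T_1=\widehat U(f)-\mathbb U'f+(\mathbb U'-\mathbb B')(f-f_*),\qquad T_2=(\mathbb U-\mathbb A)\{\nabla\ell(\widehat\theta_N)-f_*\}.$$
On $\mathcal E$ we have $\|T_2\|\le(e_{\mathbb U}+e_{\mathbb A}+4M_0x)x$. Lemma 8 yields $\mathbb E[\|T_2\|^2;\mathcal E]\le C\varepsilon^2\varsigma^2$.

To bound $T_1$, condition on $\mathcal D^0$, which fixes f and is independent of $\mathcal D'$. By Mirsky's inequality, the $\ell^2$ distance between the singular values of two kernels is at most their $L^2(P_0^2)$ distance. Together with Hölder's inequality, this gives
$$\Gamma(u,d)\le4\Gamma(u',d)+6d^2\|u-u'\|^2_{L^2(P_0^2)}.$$
Since $d^2\le4m^2K$, Proposition 1, Lemma 7 and Condition 5 imply
$$\mathbb E\|T_1\|^2\le\frac{C\Gamma(d)}{m^2N^2}+\frac{CKL^2}{N^2}\,\mathbb E\|\bar\theta-\theta^*\|^2\le\frac{C\Gamma(d)}{m^2N^2}+\frac{CL^2\bar p}{mN^2}.\tag{8}$$
The last step applies Lemma 8 to the Km observations in $\mathcal D^0$. For m = 0 we have instead $T_1=-(\mathbb U'-\mathbb B')f_*$, and Lemma 7 gives $\mathbb E\|T_1\|^2\le Cp/(nN)$.

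The event $\mathcal E^c$ contributes at most $D^2\mathbb P(\mathcal E^c)\le Cr_N$. This proves the first claim. The second follows from the first, (6) and the triangle inequality in $L^2$. ∎

**Proof of Corollary 3.** (i) We may assume $n\ge4m$, so that $n\to\infty$. By (8), it remains to show that $NT_2=o_{\mathbb P}(1)$.

Write $\widehat\theta_N=\theta^*+\hat t/\sqrt N$, where $\hat t=O_{\mathbb P}(1)$, and define
$$u_t=N\{\nabla\ell(\theta^*+t/\sqrt N)-f_*\}-\sqrt N\,\nabla^2\ell(\theta^*)t.$$
Then
$$NT_2=\sqrt N\{(\mathbb U-\mathbb A)\nabla^2\ell(\theta^*)\}\hat t+(\mathbb U-\mathbb A)u_{\hat t}.$$
The first term is $O_{\mathbb P}(n^{-1/2})$ by Lemma 7.

For $\|t\|,\|t'\|\le R$ and large N, Condition 3 gives $\|u_t-u_{t'}\|\le MR\|t-t'\|$, and $u_0=0$. So $t\mapsto(\mathbb U-\mathbb A)u_t$ is $4M_0R$-Lipschitz on $\mathcal E$. By Lemma 7 it tends to zero in probability at each t. A finite net makes the convergence uniform on $\|t\|\le R$, which proves (i).

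(ii) Interpolation between $L^2$ and $L^{16}$ gives $A_4\le CA^{3/7}$. Since $v_N\ge c(A/N+N^{-2})$,
$$A_4/N^2\le CN^{-3/7}(A/N)^{3/7}(N^{-2})^{4/7}\le CN^{-3/7}v_N.$$
Hence $\gamma_N^2/v_N=O\{\Gamma(d)/m^2+1/m+N^{-3/7}\}$, which tends to zero. ∎

**Proof of Proposition 6.** It suffices to show that, on $\mathcal E$, the output lies within $C(\zeta+N^{-2})$ of $\widehat\theta_N$.

(i) The claim is trivial if $\zeta>\lambda_-\delta/4$. Otherwise, by induction, the distances $x_t$ from the iterates to $\widehat\theta_N$ are at most $\delta/2$ and satisfy
$$x_{t+1}\le\{1-\lambda_-/(4\lambda_+)\}x_t+\zeta/(2\lambda_+).$$
Iterating this bound proves the claim.

(ii) Each cut retains at most a fraction $1-1/e$ of the volume (Bubeck, 2015, Section 2.1). Unless an exact minimizer is queried, some point $\theta'$ within $\delta/(2N^2)$ of $\widehat\theta_N$ is therefore cut away. The best value found is then at most
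$$\mathcal S(\theta')\le\mathcal S(\widehat\theta_N)+C(\zeta N^{-2}+N^{-4}).$$
Now apply (7). ∎

### A.2 Proofs of Results Related to the Lower Bound

Let $T_\varrho$ be the Gaussian noise operator with correlation ϱ. We use two classical inequalities for nonnegative functions φ.

- Nelson (1973): $\|T_\varrho\phi\|_2\le\|\phi\|_{1+\varrho^2}$.
- Borell (1982): $\|T_\varrho\phi\|_{q}\ge\|\phi\|_{q'}$ whenever $q<q'<1$ and $\varrho^2\le(1-q')/(1-q)$.

**Lemma 9.** *Let $\log K\le b\le d\le\min\{b\sqrt K,\,K/(24\log^2K)\}$, and put $\sigma^2=d/(Kb)$. Let $\mu\sim\mathcal N(0,\sigma^2I_d)$. Given μ, let the machines observe independent vectors $V_k\sim\mathcal N(\mu,I_d)$. For every matrix $\Omega\succeq I$, the output $\widetilde\theta$ of any b-bit protocol satisfies*
$$\mathbb E(\widetilde\theta-\mu^\top\Omega\mu)^2\ge c\,d\sigma^4.$$

**Proof.** We disclose extra information to the decoder. We then find a subspace of dimension at least d/2, known to the decoder, on which the log-posterior has small curvature.

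Fix the random seeds of the protocol. Given $V_1$, the inputs that produce a transcript Π form a product $\prod_{k\ge2}R_k$. From here on, k ranges over $2,\dots,K$. Define
$$h_k(t,y)=\mathbb P\{y+\mathcal N(0,(1-t)I)\in R_k\},\qquad u_k=\nabla_y\log h_k.$$
Let $w=\sigma^2\log K$. The hypotheses imply $\log K>1$ and
$$w\ge1/K,\qquad wb\log K\le1/24,\qquad w^2\le1/d,\qquad K\sigma^4\le1.\tag{9}$$

*Step 1: Extra information.* Write $V_k=\mu+W_k(1)$ with independent Brownian motions $W_k$. Let $J=\lfloor1/(2w)\rfloor$. Independently of everything else, draw

- $t_k$ uniformly from $\{0,w,\dots,(J-1)w\}$,
- $\eta\sim\mathcal N(0,\sigma^2I)$,
- $\eta_k\sim\mathcal N(0,(w-\sigma^2)I)$.

Put $y_k=\mu+W_k(t_k)$, and define
$$\mathcal O=\big(V_1,\Pi,\mu+\eta,(t_k,W_k(t_k),\eta_k)_k\big),\qquad\mathcal C=(\mu,V_1,\Pi).$$
The density of μ given $\mathcal O$ is $e^F$, where
$$F=F_0+\sum_k\log h_k(t_k,y_k)$$
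and $F_0$ is quadratic with Hessian $-(1+2\sigma^{-2})I$.

Let $\omega_k=(V_k-y_k)/(1-t_k)$, and set
$$s_k=\mathbb E[\omega_k\mid\mathcal O,\mu]=u_k(t_k,y_k),\qquad\Xi_k=\mathbb E[\omega_k\omega_k^\top-(1-t_k)^{-1}I\mid\mathcal O,\mu].$$
Then $\nabla^2\log h_k(t_k,y_k)=\Xi_k-s_ks_k^\top$.

*Step 2: Consequences of the bit budget.* Let $a_k=-\log h_k(0,\mu)$ and $b_k=-\log h_k(t_k,y_k)$. When μ and the other inputs are fixed, Π takes at most $2^b$ values as a function of $V_k$, and its level sets are the sets $R_k$. Also, given $\mathcal C$, the law of $W_k(t)$ has density $h_k(t,\mu+\cdot)/h_k(0,\mu)$ relative to its unconditioned law. These two facts give, for $z\ge0$,
$$\mathbb P(a_k>b+z)\le e^{-z},\qquad\mathbb P(b_k>a_k+z\mid\mathcal C)\le e^{-z}.\tag{10}$$
Since $b\ge\log K$, it follows that $\mathbb E\max_kb_k^2\le Cb^2$.

For an event E, Jensen's inequality gives $\mathbb E[\phi\mid E]\le\log\mathbb Ee^\phi-\log\mathbb P(E)$. Apply this to linear forms of a Gaussian vector, and to centered quadratic forms whose Frobenius norm is a small constant. We obtain
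$$\|s_k\|^2\le4b_k,\qquad\|\Xi_k\|_F\le C(1+b_k).\tag{11}$$
Both (10) and (11) remain true if $t_k$ is replaced by a fixed $t\le1/2$.

By the product structure, the $\omega_k$ are independent given $(\mathcal O,\mu)$. They are also independent unconditionally. Hence $\mathbb E\langle\Xi_k,\Xi_l\rangle=0$ for $k\ne l$, and
$$\mathbb E\Big\|\sum_k\Xi_k\Big\|_F^2\le CKb^2.\tag{12}$$

*Step 3: The decoder nearly knows the direction of $s_k$.* The vector
$$\bar s_k=u_k(t_k+w,\;y_k+\eta+\eta_k)$$
is a function of $\mathcal O$. Let $e_k$ be a unit vector parallel to it, chosen arbitrarily if $\bar s_k=0$. Put
$$\chi_k=\|s_k-\langle s_k,e_k\rangle e_k\|^2\le\min\{4b_k,\ \|s_k-\bar s_k\|^2\}.$$
We claim that
$$\mathbb E\Big(\sum_k\chi_k\Big)^2\le C(Kb^2+K^2w^2b^2).\tag{13}$$

Condition on $\mathcal C$, and suppose first that $a_k\le2b$. The process $u_k(t,\mu+W_k(t))$ is a martingale, because $\nabla h_k(t,\mu+W_k(t))$ is one under the unconditioned law. By (10) and (11), its second moment at time Jw is at most Cb. Its increment over the random interval $[t_k,t_k+w]$ thus has second moment at most $Cb/J\le Cwb$.

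Given also $(t_k,y_k)$, the increment of $W_k$ over this interval has density $h_k(t_k+w,y_k+\cdot)/h_k(t_k,y_k)$ relative to $\mathcal N(0,wI)$. The latter is the law of $\eta+\eta_k$. Let $\Lambda_k$ be this density evaluated at $\eta+\eta_k$. We have shown that
$$\mathbb E[\Lambda_k\|s_k-\bar s_k\|^2\mid\mathcal C]\le Cwb.$$

Apply Borell's inequality to the indicator of $R_k$ under $\mathcal N(y_k,(1-t_k)I)$, with
$$\varrho^2=\frac{w}{1-t_k}\le2w,\qquad q=-\log K,\qquad q'=1-4w\log K\ge\frac12.$$
When $b_k\le3b$, this and (9) give $\|\Lambda_k\|_{-\log K}\ge\exp(-8wb_k\log K)\ge e^{-1}$. By Markov's inequality, $\Lambda_k<e^{-2}$ then has conditional probability at most 1/K. Now
$$\chi_k\le e^2\Lambda_k\|s_k-\bar s_k\|^2+4b_k1\{b_k>3b\}+12b\,1\{b_k\le3b,\ \Lambda_k<e^{-2}\}.$$
By (9) and (10), it follows that $\mathbb E[\chi_k\mid\mathcal C]\le Cwb$. We also have $\mathbb E[\chi_k^2\mid\mathcal C]\le Cb^2$.

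Let $\bar\chi_k=\mathbb E[\chi_k\mid\mathcal C,\eta]$. The squared correlation between η and $\eta+\eta_k$ is $1/\log K$. Conditionally on $\mathcal C$, Nelson's inequality and interpolation between $L^1$ and $L^2$ give
$$\|\bar\chi_k\|_2\le\|\chi_k\|_{1+1/\log K}\le Cwb\cdot w^{-2/\log K}\le Cwb.$$
By (10), the event $a_k>2b$ contributes at most $Cb^2/K$ to $\mathbb E\bar\chi_k^2$. Finally, the $\chi_k$ are independent given $(\mathcal C,\eta)$, so
$$\mathbb E\Big(\sum_k\chi_k\Big)^2\le\sum_k\mathbb E\chi_k^2+K\sum_k\mathbb E\bar\chi_k^2.$$
This proves (13).

*Step 4: A subspace of small curvature.* Let Q project onto the eigenvectors of $\sum_ke_ke_k^\top$ with eigenvalues at most 2K/d. Then Q is a function of $\mathcal O$, its rank is at least d/2, and $\|Q\sum_ke_ke_k^\top Q\|_F^2\le2K^2/d$. Moreover,
$$\sum_ks_ks_k^\top\preceq8\max_kb_k\sum_ke_ke_k^\top+\Sigma,$$
where $\Sigma\succeq0$ has trace $2\sum_k\chi_k$. The Frobenius norm is monotone on positive semidefinite matrices. Combining this with (9), (12) and (13) gives
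$$\mathbb E\|Q\nabla^2F\,Q\|_F^2\le C\Big(\frac d{\sigma^4}+Kb^2+\frac{K^2b^2}d+K^2w^2b^2\Big)\le\frac{Cd}{\sigma^4}.\tag{14}$$
Here we used $d\le K$ and $K^2b^2/d=d/\sigma^4$.

*Step 5: A second-order information inequality.* Let $\Delta_Q=\operatorname{tr}(Q\nabla^2)$, and put
$$\Upsilon=e^{-F}\Delta_Qe^F=\Delta_QF+\|Q\nabla F\|^2.$$
For fixed $\mathcal O$, the density $e^F$ has Gaussian tails and the derivatives of F grow polynomially. Integration by parts is therefore valid, and $\mathbb E[\Upsilon\phi\mid\mathcal O]=\mathbb E[\Delta_Q\phi\mid\mathcal O]$ for the functions φ used below.

Taking $\phi=\mu^\top\Omega\mu-\widetilde\theta$ gives
$$\mathbb E[\Upsilon(\mu^\top\Omega\mu-\widetilde\theta)\mid\mathcal O]=2\operatorname{tr}(Q\Omega)\ge d.\tag{15}$$
Taking $\phi=\Upsilon$ and integrating by parts once more gives
$$\begin{aligned}\mathbb E[\Upsilon^2\mid\mathcal O]&=\mathbb E\big[\Delta_Q^2F+2\|Q\nabla^2FQ\|_F^2+2\langle Q\nabla F,\nabla\Delta_QF\rangle\mid\mathcal O\big]\\&=\mathbb E\big[2\|Q\nabla^2FQ\|_F^2-\Delta_Q^2F\mid\mathcal O\big].\end{aligned}$$

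The fourth derivatives of $\log h_k$ are the fourth cumulants of $\omega_k$ given $(\mathcal O,\mu)$. The conditional covariance of $\omega_k$ is $C_k=\Xi_k-s_ks_k^\top+(1-t_k)^{-1}I$. Therefore
$$\Delta_Q^2\log h_k=\operatorname{Var}\big(\|Q(\omega_k-s_k)\|^2\mid\mathcal O,\mu\big)-2\|QC_kQ\|_F^2\ge-C(d+b_k^2).$$
By (14) and (9),
$$\mathbb E\Upsilon^2\le C(d/\sigma^4+Kd+Kb^2)\le Cd/\sigma^4.$$
The lemma follows from (15) and the Cauchy–Schwarz inequality. ∎

**Proof of Theorem 4.** We may assume that $\widetilde\theta\in\Theta$. Choose d indices in $(2d,4d]$ at which the coefficients of $\mathcal K$ have the same sign. With μ as in Lemma 9, indexed by this set, let
$$r=(8n)^{-1/2}\sum_j\mu_j\varphi_j.$$
Up to a fixed sign, $\theta^*=(8n)^{-1}\sum_jj^{-\alpha}\mu_j^2$.

Let $\Psi_k$ be the $n\times d$ matrix of the values of these $\varphi_j$ at the covariates on machine k. Its rows are independent and isotropic, with squared norm at most 2d. The matrix Chernoff bound (Tropp, 2012) gives
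$$\mathbb P(\|\Psi_k\|^2>8n)\le d(e/8)^{4n/d}.$$
So with probability at least 1/2, $\|\Psi_k\|^2\le8n$ for all k.

Fix such covariates. From $V_k$, machine k can simulate its responses exactly, as $(8n)^{-1/2}\Psi_kV_k$ plus independent Gaussian noise with covariance $I-\Psi_k\Psi_k^\top/(8n)$. By Lemma 9, the Bayes risk is at least
$$c\,d^{1-2\alpha}\sigma^4/n^2=c\mathcal B,\qquad\text{where }\ \mathcal B=\frac{d^{3-2\alpha}}{b^2N^2}\ge N^{-4}.$$

We next restrict the prior to $\mathcal P$. By Bernstein's inequality for trigonometric polynomials, $\|r\|_\infty$ is at most twice the maximum of $|r|$ on a grid of O(d) points. Each r(x) is centered Gaussian with variance at most $d/(4n)$. Hence $\mathbb P(\|r\|_\infty>1)\le CN^{-10}$. Since $\mathbb E(\theta^*)^4\le C$, this event contributes at most $CN^{-5}$ to the Bayes risk. This is negligible because $N\ge d\ge C$. Thus
$$\mathbb E[\mathrm{MSE};\ \|r\|_\infty\le1]\ge c\mathcal B.$$

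On $\mathcal P$ we have $A\le2\|\mathcal Kr\|_2^2$, so
$$\mathbb E[A/N;\ \|r\|_\infty\le1]\le\frac{Cd^{1-2\alpha}\sigma^2}{nN}=C\,\frac bd\,\mathcal B.$$
For a small enough $c'$, the quantity $\mathrm{MSE}-c'\{(d/b)A/N+\mathcal B\}$ therefore has a positive prior integral over $\mathcal P$. It must be positive for some $P\in\mathcal P$. ∎

**Proof of Corollary 5.** (i) Take $m=\lfloor cb/\log N\rfloor$, so that $m/m^*\to\infty$. Apply Section 4.1 to $u=yy'\mathcal K(x,x')$ on the whole sample, posting all observations if $n<4m$, and project the result onto Θ. By Proposition 1, the root MSE is at most $v_N^{1/2}+o(1/N)$, uniformly over $\mathcal P$. Recall also that $v_N\ge cN^{-2}$.

It remains to encode each posted number in $O(\log N)$ bits. Clip it at $\pm N^{C'}$ and round it to a multiple of $N^{-C'}$. In every cross-machine term, the evaluating machine uses its own data unrounded. Moving one covariate by ε changes $\mathcal K$, or its spectral tail, by at most
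$$C\Big\{\sum_jj^{-2\alpha}\min(1,j^2\epsilon^2)\Big\}^{1/2}\le C\epsilon^{\alpha-1/2}$$
in $L^2$ of the other argument. There are polynomially many terms, and all factors have polynomially bounded second moments. For large $C'$, clipping therefore has probability $O(N^{-4})$, and the encoding changes the bounded output by $O(N^{-2})$ in $L^2$.

(ii) Let $d_0=\min(b\sqrt K,n)$ and $t=m^*/b$. Either hypothesis gives $d_0\le K$, because $m^*\le\sqrt K$ when $\alpha\ge1$. By (1),
$$d_0^{3-2\alpha}/b^2\ge t^{2\alpha-1},\qquad d_0/b\ge t^{\alpha-1/2}.$$
Take $d=\lfloor d_0/(24\log^2N)\rfloor$. If $t\ge\log^CN$ with C large, then both $d/b$ and $d^{3-2\alpha}/b^2$ diverge, and Theorem 4 applies. Since $v_N\le4A/N+C/N^2$,
$$\sup_{\mathcal P}\mathrm{MSE}/v_N\ge c\min\{d/b,\ d^{3-2\alpha}/b^2\}\to\infty.\qquad∎$$
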